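# Collapse of TT-SVD Projected Classical Shadows and the Cost of Repairing Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haar-random measurements on polynomially many copies determine an $n$-qubit matrix product operator (MPO) state of bond dimension $D$ to fixed Frobenius accuracy. Qin, Lukens, Kirby, and Zhu proposed to extract the state by applying the tensor-train singular value decomposition (TT-SVD) to its classical shadow, and stated that $O(n^2D^2\log n)$ copies suffice. We show that this guarantee is false. If the number of copies $M$ satisfies $nD^2\log n\ll M\ll 2^n/D$, the estimator converges to the maximally mixed state, whatever state was measured. We then bound what other post-processing can achieve. For fixed $D$, fixed accuracy, and $n^3\le M\le 2^{n/8}$, we give an estimator with running time $(n/\log_2M)^{O(n)}$. Every statistical-query algorithm needs $(n/\log_2M)^{\Omega(n)}$ queries in this range, even for error $1/2$ on pure product states. Assuming the tensor PCA conjecture, no algorithm running in time polynomial in $2^n$ reaches error $2^{-\epsilon n}$ at bond dimension $2^{\epsilon n}$ from $2^{(1-\epsilon)n}$ copies, although $2^{O(\epsilon n)}$ copies suffice statistically. This exponent is tight as $\epsilon\to0$, because a single singular value truncation attains error $\zeta$ from $O(D2^n/\zeta^2)$ copies.

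## I. Introduction

Quantum state tomography requires exponentially many copies unless the state has known structure. For one-dimensional systems, a natural assumption is that the density matrix is an MPO of small bond dimension $D$. Constrained least squares then recovers the state in Frobenius norm from $\mathrm{poly}(n,D)$ copies, using Haar-random bases [1] or spherical designs [2]. These guarantees concern the global minimizer of a nonconvex problem.

Projected classical shadows (PCS) [3] were introduced to avoid that optimization. One forms the classical shadow (CS) [4] and projects it onto the states of interest, extending projected least squares [5]. With the exact projection onto MPO states, $O(nD^2\log n)$ copies suffice. Since no efficient exact projection is known, Ref. [3] substitutes TT-SVD [6], and its Theorem 4 states that this costs only a factor $n$. The authors ask whether a better projection could remove that factor.

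Known lower bounds leave the question open. Those of Refs. [2,7] are statistical and linear in $n$. Chen, Gong, Haferkamp, and Quek [8] prove low-degree lower bounds for other learning problems, including agnostic tomography of product states. For Gaussian tensors, unfolding methods are known to need far more signal than exhaustive search [9,10].

In this paper, we show that the loss caused by TT-SVD is exponential, and we bound how much of it can be recovered.

1. The TT-SVD estimator returns almost the maximally mixed state throughout an exponentially wide range of $M$. This is unconditional and holds for every input state (Theorem 1).
2. For fixed $D$ and fixed accuracy, a different projection runs in time polynomial in $2^n$ with $2^{\epsilon n}$ copies, for any fixed $\epsilon>0$. Its trade-off between computation and copies is optimal among statistical-query algorithms, up to a constant in the exponent (Theorems 3 and 4).
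3. For $D=2^{\epsilon n}$ and error $2^{-\epsilon n}$, the tensor PCA conjecture implies that every polynomial-time estimator needs more than $2^{(1-\epsilon)n}$ copies (Theorem 5 and Corollary 2). Theorem 2 gives an upper bound of $2^{(1+O(\epsilon))n}$.

All results concern global Haar-random measurements. Other measurements can be efficient, as for pure matrix product states [11].

*Notation:* We take $n\ge2$ and $d=2^n$. The spectral, trace, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_F$, and $\langle A,B\rangle=\operatorname{tr}(A^\dagger B)$. Errors are measured in Frobenius norm. The letter $C$ denotes universal constants, $\mathcal{CN}$ the complex Gaussian law, and TV the total variation distance. "Polynomial time" means polynomial in the input size $Md$, with exact arithmetic, matrix factorizations, and Gaussian sampling.

## II. Classical Shadows

*Haar measurements:* Each copy of $\rho^\star$ is measured in a fresh Haar-random basis. The observed basis vectors $\phi_1,\dots,\phi_M$ are independent, with density $d\,\phi^\dagger\rho^\star\phi$ relative to the uniform law on the unit sphere. The rest of the measurement record can be resampled from them without knowing $\rho^\star$. The CS estimator and its error are
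$$\rho_{\rm CS}=\frac1M\sum_{m=1}^M\big[(d+1)\phi_m\phi_m^\dagger-I\big],\qquad Z=\rho_{\rm CS}-\rho^\star .$$
Write $\mathbb E_0$ for expectation under uniform outcomes. The identity
$$\mathbb E_0\big[(\phi^\dagger A\phi)(\phi^\dagger B\phi)\big]=\frac{\operatorname{tr}A\operatorname{tr}B+\operatorname{tr}AB}{d(d+1)}\tag{1}$$
implies $\mathbb EZ=0$.

*MPO states:* View a $d\times d$ matrix as a tensor in $(\mathbb C^{2\times2})^{\otimes n}$. Its unfolding at cut $\ell$ is the $4^\ell\times4^{n-\ell}$ matrix that separates the first $\ell$ qubits from the others. Its bond dimension is the largest rank of these unfoldings. Let $\mathbb M_D$ be the set of matrices of bond dimension at most $D$, and $\mathbb X_D$ the set of states in $\mathbb M_D$.

*The MPO-PCS estimator:* Given $A$, TT-SVD constructs subspaces $E_\ell\subset E_{\ell-1}\otimes\mathbb C^{2\times2}$ for $\ell=1,\dots,n-1$, starting from $E_0=\mathbb C$. At step $\ell$, it projects the columns of the unfolding at cut $\ell$ onto $E_{\ell-1}\otimes\mathbb C^{2\times2}$. It keeps the $D$ leading left singular vectors, or the whole space if that has smaller dimension. Any ties are broken uniformly at random.

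The output $\mathrm{SVD}^{tt}_D(A)$ is the orthogonal projection of $A$ onto $E_{n-1}\otimes\mathbb C^{2\times2}$, a subspace contained in $\mathbb M_D$. The estimator of Ref. [3] is
$$\rho_{\text{MPO-PCS}}=\mathcal P_{\rm simplex}\big(\mathrm{SVD}^{tt}_D(\rho_{\rm CS})\big),$$
where $\mathcal P_{\rm simplex}$ is the Frobenius projection onto the convex set of all states. This projection is nonexpansive.

## III. Limits of PCS for MPO States

### Collapse of the TT-SVD estimator

**Theorem 1.** *For every $n$-qubit state $\rho^\star$ and all $D,M\ge1$,*
$$\mathbb E\Big\|\rho_{\text{MPO-PCS}}-\frac{I}{2^n}\Big\|_F\le\sqrt{\frac{8DM}{2^n}}+C\sqrt{\frac{nD^2\log n}{M}} .$$

The proof is in Appendix A. The first $j$ steps of TT-SVD are unchanged by any unitary on the remaining qubits, so they cannot use the structure of those qubits. After averaging over such unitaries, the data resemble those of the maximally mixed state as long as $2^{n-j}\ge2M$. By that point, the sweep has discarded almost all of the signal.

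**Corollary 1.** *If $nD^2\log n=o(M)$ and $M=o(2^n/D)$, then for every pure state, $\|\rho_{\text{MPO-PCS}}-\rho^\star\|_F\to1$ in probability.*

For example, take $\rho^\star=|0\cdots0\rangle\langle0\cdots0|$, $D=1$, and $M=\lceil2^{n/2}\rceil$. Theorem 4 of Ref. [3] asserts an exponentially small error, while the error tends to one. The simulations in Ref. [3] have $n\le7$, where Theorem 1 is vacuous.

The faulty step is in Appendix D of Ref. [3]. It applies the quasi-optimality of TT-SVD in a norm restricted to MPO test matrices. Quasi-optimality holds in the full Frobenius norm, in which $Z$ has size about $2^n/\sqrt M$.

Theorem 2 of Ref. [3], on general approximate projections, also fails. Consider the map that returns $I/d$ when $\|A\|_F\ge10$ and projects exactly onto $\mathbb X_D$ otherwise. Its distance to $A$ is within a factor $11/9$ of optimal. Yet it maps $\rho_{\rm CS}$ to $I/d$ whenever $M\le d-100$, because $\rho_{\rm CS}$ has at least $d-M$ eigenvalues equal to $-1$.

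The bound for the *exact* projection $\hat\rho$ is correct. Optimality gives $\|\hat\rho-\rho^\star\|_F^2\le2\operatorname{Re}\langle\hat\rho-\rho^\star,Z\rangle$, and Lemma 2(i) applies with bond dimension $2D$.

### Two projections with valid guarantees

Define $\rho_{\rm mid}$ by truncating the unfolding of $\rho_{\rm CS}$ at cut $\lfloor n/2\rfloor$ to rank $D$, and then applying $\mathcal P_{\rm simplex}$.

**Theorem 2.** *For every $\rho^\star\in\mathbb X_D$, we have $\mathbb E\|\rho_{\rm mid}-\rho^\star\|_F\le C\sqrt{D2^n/M}$.*

This is a standard low-rank denoising bound. If an MPO output is wanted, applying TT-SVD to $\rho_{\rm mid}$ multiplies the error by at most $1+\sqrt{n-1}$ [6].

For fixed $D$, the exponent can be made arbitrarily small. We cover $\mathbb X_D$ approximately by subspaces, each consisting of perturbations of one MPO at a limited number of sites. A similar expansion around a product state is used in Ref. [12].

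**Theorem 3.** *Fix $D$ and $\zeta\in(0,1)$, and let $n^3\le M\le2^{n/2}$. There is an estimator with running time $(n/\log_2M)^{O(n)}$ that has error at most $\zeta$ with probability $1-o(1)$, uniformly over $\rho^\star\in\mathbb X_D$. The implied constant depends on $D$ and $\zeta$.*

Thus $2^{\epsilon n}$ copies suffice in polynomial time, for each fixed $\epsilon>0$. Both theorems are proved in Appendix B.

### Statistical-query algorithms

We use a variance-normalized form of the statistical-query (SQ) model [13]. A query is a real function $f$ of one outcome, with variance at most one under the uniform law. The answer may be any number within $M^{-1/2}$ of the mean of $f$ under $\rho^\star$. Queries may be adaptive, and computation between them is unrestricted.

For Hermitian $A$ with $\|A\|_F\le1$, Eq. (1) shows that
$$f(\phi)=2^{-1/2}\langle A,(d+1)\phi\phi^\dagger-I\rangle\tag{2}$$
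is an allowed query. The model therefore lets an algorithm read any overlap $\langle A,\rho^\star\rangle$ at the precision that $M$ shadows provide. The estimator of Theorem 3 can be run with $(n/\log_2M)^{O(n)}$ such queries.

**Theorem 4.** *Let $n\ge3$. Suppose that an SQ algorithm with $Q$ queries has error at most $1/2$ with probability at least $2/3$, for every pure state in $\mathbb X_D$ and all valid answers.*

*(i) For every $D\ge1$ and $2\le M\le2^{n/2}$,*
$$Q\ge\frac13\Big(\frac{n}{4\log_2M}\Big)^{n/2}.$$

*(ii) If $D\to\infty$, however slowly, and $Q\le2^{O(n)}$, then $M\ge2^{(1-o(1))n}$.*

The proof, in Appendix C, uses the moment method familiar from SQ bounds for tensor PCA [14]. For fixed $D$, error $1/2$, and $n^3\le M\le2^{n/8}$, the optimal number of queries is therefore
$$Q=(n/\log_2M)^{\Theta(n)}.$$
In particular, polynomially many copies force $n^{\Omega(n)}$ queries, which is superpolynomial even in $2^n$.

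### General polynomial-time algorithms

The SQ model permits adversarial errors, so Theorem 4 does not cover all algorithms. For unrestricted post-processing, we give a reduction from tensor PCA [9].

In tensor PCA of order $s$, one observes $Y=\lambda v^{\otimes s}+G$. Here $v$ is uniform in $\{\pm q^{-1/2}\}^q$ and $G$ has independent real standard Gaussian entries. The task is to find a unit vector $\hat v$ with $|\langle\hat v,v\rangle|\ge1/2$. Known polynomial-time algorithms need $\lambda^2$ of order $q^{s/2}$ [9,15]. Evidence for this threshold includes reductions from hypergraph planted clique [10,16] and noisy XOR [17]. We need only the following weak form of the usual conjecture.

**Tensor PCA conjecture.** *For every fixed even $s\ge6$ and $\lambda^2=q^{s/2-1}$, every randomized polynomial-time algorithm succeeds with probability less than $1/2$ for all large $q$.*

The reduction itself is unconditional.

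**Theorem 5.** *Let $t\ge3$ and $q=2^b\ge\max\{bt,10\}$. Let $n\ge bt$, $M\le q^{t-2}$, and $0<\zeta\le1/80$. Suppose that an estimator, given $M$ Haar outcomes of any $n$-qubit state in $\mathbb X_{q+1}$, has error at most $\zeta$ with probability at least $2/3$. Then one call to it, together with $\mathrm{poly}(2^n)$ further operations, solves tensor PCA of order $2t$ at*
$$\lambda^2=160\,\zeta\,q^t$$
*with probability at least $2/3-O(1/q)$.*

The proof is in Appendix D. The main difficulty is that Haar outcomes are not of the form "signal plus isotropic Gaussian noise." They can be represented using noise of *reduced* variance along the unknown state, and we construct that noise from the tensor. Brennan and Bresler [16] obtain such negative spikes from inverse Wishart matrices, with many more samples than dimensions. We have fewer samples than dimensions and use a different construction (Lemma 4).

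**Corollary 2.** *Assume the tensor PCA conjecture, and fix $\epsilon\in(0,1)$. For all large $n$, any given polynomial-time estimator with $M\le2^{(1-\epsilon)n}$ fails to attain error $2^{-\epsilon n}$ with probability $2/3$ on some state of bond dimension at most $2^{\epsilon n}$.*

In this regime, the exact projection needs only $O(2^{4\epsilon n}n\log n)$ copies, and Theorem 2 needs $O(2^{(1+3\epsilon)n})$. So the conjecture excludes every polynomial-time guarantee of the form $M=\mathrm{poly}(n,D,1/\zeta)$. If it is assumed for all $\lambda^2=o(q^{s/2})$, Theorem 5 gives Corollary 2 with any error $\zeta=o(1)$.

**Table I.** Copies needed for error $\zeta$ from Haar measurements.

| Post-processing | Regime | Copies |
|---|---|---|
| Exact projection [3] | any $D$ | $O(nD^2\log n/\zeta^2)$ suffice |
| TT-SVD (Theorem 1) | pure states | fails for $nD^2\log n\ll M\ll2^n/D$ |
| Middle cut (Theorem 2) | any $D$ | $O(D2^n/\zeta^2)$ suffice |
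| Subspaces, polynomial time (Theorem 3) | fixed $D,\zeta$ | $2^{\epsilon n}$ suffice |
| $2^{O(n)}$ statistical queries (Theorem 4) | pure states, $\zeta=1/2$ | $2^{\Omega(n)}$ needed; $2^{(1-o(1))n}$ if $D\to\infty$ |
| Any polynomial time (Corollary 2, conditional) | $D=1/\zeta=2^{\epsilon n}$ | more than $2^{(1-\epsilon)n}$ needed |

## IV. Conclusion

The gap between the exact MPO projection and TT-SVD is exponential in $n$. In the SQ model, every method with $2^{O(n)}$ queries has an exponential gap, already for product states. Under the tensor PCA conjecture, every polynomial-time method has one at bond dimension and inverse error $2^{\epsilon n}$.

Our reduction uses mixed states and a growing bond dimension. For fixed $D$ and fixed error, we have not ruled out a polynomial-time algorithm outside the SQ model that uses $\mathrm{poly}(n)$ copies.

## Appendix A: Proof of Theorem 1

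The left side is at most one, so we may assume $nD^2\log n\le M<d/(8D)$. Let $j$ be the largest integer with $d':=2^{n-j}\ge2M$. Then $1\le j\le n-1$ and $2^{-j}<4M/d$.

Let $\Pi$ project onto $E_{n-1}\otimes\mathbb C^{2\times2}$. Let $\Pi_j$ project onto the larger space $E_j\otimes(\mathbb C^{2\times2})^{\otimes(n-j)}$, and put $F=\|\Pi_j\rho^\star\|_F$. Since $\mathcal P_{\rm simplex}(0)=I/d$, nonexpansiveness gives
$$\|\rho_{\text{MPO-PCS}}-I/d\|_F\le\|\Pi\rho_{\rm CS}\|_F\le F+\|\Pi Z\|_F .$$
The range of $\Pi$ lies in $\mathbb M_D$, so Lemma 2(i) gives $\mathbb E\|\Pi Z\|_F\le C\sqrt{nD^2\log n/M}$. It remains to bound $\mathbb EF$. We regard $F$ as a function of the outcomes and the tie-breaking, with the matrix $\rho^\star$ in its definition held fixed.

*Step 1: averaging over the last qubits.* For $V\in U(d')$, replacing each $\phi_m$ by $(I\otimes V)\phi_m$ multiplies each unfolding of $\rho_{\rm CS}$ at a cut $\ell\le j$ on the right by a unitary. It therefore leaves $E_1,\dots,E_j$ and $F$ unchanged.

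Put $\rho_V=(I\otimes V)\rho^\star(I\otimes V)^\dagger$. Averaging over Haar-distributed $V$ yields
$$\mathbb EF=\mathbb E_0[LF],\qquad L=\mathbb E_V\prod_{m=1}^Md\,\phi_m^\dagger\rho_V\phi_m .$$

*Step 2: the second moment of $L$.* By Eq. (1),
$$\mathbb E_0L^2=\mathbb E_{V,V'}\Big[\frac{d\,(1+\operatorname{tr}\rho_V\rho_{V'})}{d+1}\Big]^M\le\mathbb E_V\exp(M\operatorname{tr}\rho^\star\rho_V).$$
Write $\rho^\star=\sum_ap_a\psi_a\psi_a^\dagger$. Then
$$\operatorname{tr}\rho^\star\rho_V=\sum_{a,c}p_ap_c|\operatorname{tr}(VB_{ac})|^2,\qquad B_{ac}=\operatorname{tr}_{1,\dots,j}(\psi_c\psi_a^\dagger).$$
Each $B_{ac}$ has trace norm at most one, so it is a convex combination of matrices $uw^\dagger$ with $u,w$ unit vectors. Both $x\mapsto e^{Mx}$ and $z\mapsto e^{M|z|^2}$ are convex. Also $\mathbb E_V|w^\dagger Vu|^{2k}=k!/[d'(d'+1)\cdots(d'+k-1)]$. Hence
$$\mathbb E_0L^2\le\mathbb E_Ve^{M|w^\dagger Vu|^2}\le\sum_{k\ge0}(M/d')^k\le2 .$$

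*Step 3: the sweep under uniform outcomes.* TT-SVD commutes with conjugation by products of single-qubit unitaries, and the uniform law is invariant under them. So the $\mathbb E_0$-average of the projector onto $E_j$ commutes with all Pauli conjugations on the first $j$ qubits.

Distinct Pauli strings $W$ carry distinct characters of this action. The average is therefore diagonal in the orthonormal basis $\{2^{-j/2}W\}$. Its diagonal entries $c_W$ are nonnegative and sum to at most $D$. Thus
$$\mathbb E_0F^2=\sum_Wc_W\,2^{-j}\big\|\operatorname{tr}_{1,\dots,j}[(W\otimes I)\rho^\star]\big\|_F^2\le D2^{-j},$$
because each partial trace has trace norm at most one.

Cauchy–Schwarz now gives $\mathbb EF\le\sqrt{2D2^{-j}}\le\sqrt{8DM/d}$. ∎

Corollary 1 follows from Markov's inequality, since every pure state is at distance $\sqrt{1-1/d}$ from $I/d$.

## Appendix B: Proofs of Theorems 2 and 3

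*Proof of Theorem 2.* We may assume $M\ge d$. Let $\mathcal R$ denote the middle unfolding. Since $\mathcal R\rho^\star$ has rank at most $D$, the $(D+1)$-st singular value of $\mathcal R\rho_{\rm CS}$ is at most $\|\mathcal RZ\|$.

The truncation therefore differs from $\mathcal R\rho^\star$ by a matrix of rank at most $2D$ and spectral norm at most $2\|\mathcal RZ\|$. Its Frobenius error is at most $2\sqrt{2D}\,\|\mathcal RZ\|$. Lemma 2(ii) and nonexpansiveness finish the proof. ∎

*Proof of Theorem 3.* We use the core representation $[L_1,\dots,L_n]$ from Appendix E. Put
$$x=\frac{n}{\log_2M}\ge2,\qquad k=\Big\lceil\frac{n}{C_1x^2}\Big\rceil,\qquad\eta=\frac{k\zeta}{4en},$$
where $C_1$ is a large constant depending on $D$.

For each site, take a grid that is an $\eta$-net of the spectral-norm unit ball of cores and lies in that ball. Since $n/k\le C_1x^2$, the number of tuples $\omega=(L_1',\dots,L_n')$ of grid points is $N=x^{O(n)}$.

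Let $\mathcal E_\omega$ be the span of all contractions obtained from $\omega$ by replacing $k$ cores with arbitrary ones. Its dimension is at most $\Delta=\binom nk(4D^2)^k$. We claim that $\Delta\le\sqrt M$ for large $n$. If $k=1$, this follows from $M\ge n^3$. Otherwise $k\le2n/(C_1x^2)$, and for large $C_1$,
$$\log_2\Delta\le\frac{2n}{C_1x^2}\log_2(4eD^2C_1x^2)\le\frac n{2x}.$$

Write $\rho^\star=[L_1,\dots,L_n]$ with $\|L_\ell\|\le1$, and choose $\omega$ with $\|L_\ell-L_\ell'\|\le\eta$ for all $\ell$. Expand each $L_\ell$ as $L'_\ell+(L_\ell-L_\ell')$. Terms containing at most $k$ differences belong to $\mathcal E_\omega$. The others have total norm at most
$$\sum_{i>k}\binom ni\eta^i\le\sum_{i>k}(\zeta/4)^i\le\zeta/12 .$$

Let $\Pi_\omega$ project onto $\mathcal E_\omega$. Suppose we have estimates $\sigma_\omega$ with $\|\sigma_\omega-\Pi_\omega\rho^\star\|_F\le\nu$ for all $\omega$. Choose $\hat\omega$ to maximize $\|\sigma_\omega\|_F$. Then $\|\Pi_{\hat\omega}\rho^\star\|_F\ge\max_\omega\|\Pi_\omega\rho^\star\|_F-2\nu$. As $\|\rho^\star\|_F\le1$, Pythagoras' theorem gives
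$$\|\mathcal P_{\rm simplex}(\sigma_{\hat\omega})-\rho^\star\|_F\le\nu+\sqrt{(\zeta/12)^2+4\nu}.$$

From the data, take $\sigma_\omega=\Pi_\omega\rho_{\rm CS}$. Since $\Delta+\log N=o(M)$, Lemma 2(iii) gives $\nu=o(1)$ with probability $1-o(1)$. The running time is $N2^{O(n)}=x^{O(n)}$.

In the SQ model, use Eq. (2) to query the real and imaginary parts of each coefficient in an orthonormal basis of each $\mathcal E_\omega$. This takes at most $2N\Delta$ queries and gives $\nu\le2\sqrt{\Delta/M}=o(1)$. ∎

## Appendix C: Proof of Theorem 4

Let $q=2^b$ and $t=\lfloor n/b\rfloor$. Draw $\psi=v_1\otimes\cdots\otimes v_t\otimes|0\cdots0\rangle$, with independent uniform unit vectors $v_i\in\mathbb C^q$. The state $\psi\psi^\dagger$ has bond dimension at most $4^{\lfloor b/2\rfloor}\le q$.

For a query $f$, put $A=d\,\mathbb E_0[(f-\mathbb E_0f)\phi\phi^\dagger]$. This matrix is Hermitian and traceless. The mean of $f$ under $\psi\psi^\dagger$ is $\mathbb E_0f+\psi^\dagger A\psi$. By Cauchy–Schwarz and Eq. (1),
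$$\|A\|_F^2=d\,\mathbb E_0[(f-\mathbb E_0f)\,\phi^\dagger A\phi]\le\|A\|_F ,$$
so $\|A\|_F\le1$.

The matrix $\mathbb E(\psi\psi^\dagger)^{\otimes k}$ is a projector of rank $R_k=\binom{q+k-1}{k}^t$, divided by $R_k$. Its Frobenius norm is $R_k^{-1/2}$. For even $k$, it follows that $\mathbb E(\psi^\dagger A\psi)^k\le R_k^{-1/2}$, and hence
$$\Pr\big(|\psi^\dagger A\psi|>M^{-1/2}\big)\le(M^k/R_k)^{1/2}.$$

Fix the algorithm's randomness, and answer $\mathbb E_0f$ whenever that answer is valid. Except with probability $Q(M^k/R_k)^{1/2}$ over $\psi$, the algorithm follows one fixed path and returns one fixed matrix.

Any two pure states within $1/2$ of that matrix have squared overlap at least $1/2$. The mean squared overlap of $\psi$ with a fixed member of the family is $q^{-t}$. So the fixed output succeeds with probability at most $2q^{-t}$. When $q^t\ge6$, we conclude that
$$Q\ge\tfrac13(R_k/M^k)^{1/2}\qquad\text{for all even }k\ge2 .\tag{3}$$

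For (i), take $b=1$, so that the bond dimension is one and $R_k=(k+1)^n$. Let $k$ be the largest even integer not exceeding $x=n/\log_2M$. Then $M^k\le2^n$ and $k+1\ge x/2$. Equation (3) gives $Q\ge\frac13(x/4)^{n/2}$.

For (ii), take $b=\lfloor\min\{\log_2D,\sqrt n\}\rfloor\to\infty$ and $k=2b$. Since $R_k\ge(q/k)^{kt}$, Eq. (3) gives
$$\log_2M\ge t\,(b-\log_2 2b)-b^{-1}\log_2(3Q)=(1-o(1))\,n .\qquad∎$$

## Appendix D: Proofs of Theorem 5 and Corollary 2

Fix $v$, and put
$$K=q^t,\qquad\psi=v^{\otimes t},\qquad\kappa=\frac{\lambda^2}{2K}=80\zeta\le1,\qquad\theta=\frac\kappa{20}=4\zeta .$$

*Step 1: complex rows.* Reshape $Y$ into a $K\times K$ matrix. Add $\mathrm i$ times a fresh real standard Gaussian matrix and divide by $\sqrt2$. The rows, indexed by $J=(i_1,\dots,i_t)$, are now the independent vectors
$$\sqrt\kappa\,z_J\psi+g_J,\qquad z_J=\sqrt K\,\psi_J\in\{\pm1\},\qquad g_J\sim\mathcal{CN}(0,I).$$

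*Step 2: noise of reduced variance.* At least $K/2$ rows have $i_1\ne i_2$. Apply Lemma 4 to $K/2$ of them, noting that $M/K\le q^{-2}\le1/100$. Up to TV error $O(1/q)$, we obtain independent vectors
$$x_1,\dots,x_M\sim\mathcal{CN}(0,I-2\theta\psi\psi^\dagger).$$

*Step 3: displacements.* The sign of row $(a,a,i_3,\dots,i_t)$ does not depend on $a$. Sum these rows over $a$ and divide by $\sqrt q$. This gives $q^{t-2}\ge M$ independent vectors $w_m=\sqrt{\kappa q}\,z_m'\psi+g_m$, with $z_m'=\pm1$. They are independent of Step 2.

Draw independent $\xi_m\in\mathbb C$ with density $|\xi|^2e^{-|\xi|^2}/\pi$, and set $\tau_m=\xi_m/\sqrt{10q}$. Since $M\le2^{bt}\le2^q$, the probability that some $|\tau_m|$ exceeds one is at most $M(1+10q)e^{-10q}=O(1/q)$. Outside that event, form
$$u_m=2^{-1/2}\Big(x_m+\tau_mw_m+\sqrt{1-|\tau_m|^2}\,g_m'\Big)$$
with fresh $g_m'\sim\mathcal{CN}(0,I)$. The signs $z_m'$ can be absorbed into the uniform phases of the $\xi_m$. So, up to TV error $O(1/q)$, the $u_m$ are independent copies of
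$$u=\sqrt\theta\,\xi\,\psi+\mathcal{CN}(0,I-\theta\psi\psi^\dagger).$$

If $\xi$ were standard Gaussian, then $u$ would be standard Gaussian, with $\xi\mid u\sim\mathcal{CN}(\sqrt\theta\,\psi^\dagger u,1-\theta)$. The actual law of $\xi$ is tilted by $|\xi|^2$. The density of $u$ relative to $\mathcal{CN}(0,I)$ is therefore
$$\mathbb E\big[|\xi|^2\mid u\big]=1-\theta+\theta|\psi^\dagger u|^2 .$$

*Step 4: Haar outcomes.* Embed $\mathbb C^K$ in $\mathbb C^d$ by $\psi\mapsto\psi\otimes|0\cdots0\rangle$. Fill the other coordinates of each $u_m$ with fresh standard Gaussians, and normalize.

A standard Gaussian vector has independent length and direction, and mean squared length $d$. So the normalized vectors have density $1-\theta+\theta d|\psi^\dagger\phi|^2$. They are Haar outcomes of
$$\rho^\star=(1-\theta)I/d+\theta\psi\psi^\dagger .$$
Across every cut, $\psi$ has Schmidt rank at most $\sqrt q$. Hence $\rho^\star\in\mathbb X_{q+1}$.

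*Step 5: recovering $v$.* With probability at least $2/3-O(1/q)$, the estimator returns $\hat\rho$ within $\theta/4$ of $\rho^\star$. Then $\theta^{-1}(\hat\rho-(1-\theta)I/d)$ is within $1/4$ of $\psi\psi^\dagger$.

Take the real part of its embedded $K\times K$ block, and reshape it into a $q\times q^{2t-1}$ matrix $A$. This matrix is within $1/4$ of $v(v^{\otimes(2t-1)})^\top$. Its leading left singular vector $\hat v$ satisfies
$$3/4\le\|\hat v^\top A\|\le|\hat v^\top v|+1/4 .\qquad∎$$

*Proof of Corollary 2.* Take $t=\lceil3/\epsilon\rceil$, $b=\lfloor n/t\rfloor$, and $\zeta=1/(160q)$. For large $n$, we have $q+1\le2^{\epsilon n}$, $\zeta\ge2^{-\epsilon n}$, and $q^{t-2}\ge2^{(1-\epsilon)n}$. Also $2^n\le2^tq^t$.

If the estimator succeeded for infinitely many $n$, it would do so within one residue class modulo $t$. Theorem 5 would then solve tensor PCA at $\lambda^2=q^{t-1}$ in polynomial time for infinitely many $q$, contradicting the conjecture. ∎

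## Appendix E: Auxiliary Materials

### Concentration of the shadow

Write $r(H)=\sqrt{H/M}+H/M$.

**Lemma 1.** *For any fixed finite set $\mathcal A$ of matrices of Frobenius norm at most one,*
$$\mathbb E\max_{A\in\mathcal A}|\langle A,Z\rangle|\le C\,r(\log(e|\mathcal A|)).$$

*Proof.* We may split $A$ into Hermitian parts and remove its trace, since $\operatorname{tr}Z=0$. Write a standard complex Gaussian vector as $g=R\phi$, with $\phi$ uniform and independent of $R$. If $A$ has eigenvalues $a_i$, then $g^\dagger Ag$ has the law of $\sum_ia_i(|g_i|^2-1)$. Bernstein's inequality [18, Sec. 2.8] bounds its $L^k$ norm by $Ck$.

Since $\mathbb ER^{2k}\ge d^k$, the same bound holds for $(d+1)\phi^\dagger A\phi$ under the uniform law. By Eq. (1), the density $d\,\phi^\dagger\rho^\star\phi$ has second moment at most two. Cauchy–Schwarz therefore transfers the bound to the true law.

A second use of Bernstein's inequality gives $\Pr(|\langle A,Z\rangle|>Cr(u))\le2e^{-u}$. Take a union bound and integrate the tail. ∎

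Every matrix in $\mathbb M_D$ is a contraction $[L_1,\dots,L_n]$ of cores $L_\ell\in\mathbb C^{4D_{\ell-1}\times D_\ell}$, where $D_0=D_n=1$ and $D_\ell=D$ otherwise. Conversely, each such contraction lies in $\mathbb M_D$. The contraction is multilinear, with Frobenius norm at most $\prod_\ell\|L_\ell\|$. If the matrix has Frobenius norm at most one, its left-orthogonal form [6], padded with zeros, has $\|L_\ell\|\le1$ for all $\ell$.

**Lemma 2.** *The following bounds hold for every state $\rho^\star$.*

*(i) $\mathbb E\sup\{|\langle A,Z\rangle|:A\in\mathbb M_D,\ \|A\|_F\le1\}\le C\,r(nD^2\log n)$.*

*(ii) The middle unfolding satisfies $\mathbb E\|\mathcal RZ\|\le C\,r(d)$.*

*(iii) For $N$ fixed subspaces of dimension at most $\Delta$, with projectors $\Pi_\omega$, we have $\mathbb E\max_\omega\|\Pi_\omega Z\|_F\le C\,r(\Delta+\log N)$.*

*Proof.* The unit ball of a normed space of real dimension $p$ has an $\eta$-net of size at most $(1+2/\eta)^p$.

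For (i), as in Refs. [1,3], take a $1/(2n)$-net for each core. There are at most $(1+4n)^{8nD^2}$ tuples. By telescoping, $A$ differs from a net contraction by a sum of $n$ elements of $\mathbb M_D$, each of norm at most $1/(2n)$. The supremum is thus at most twice the maximum over the net, and Lemma 1 applies.

For (ii), apply Lemma 1 to $1/4$-nets of left and right unit vectors, whose dimensions are at most $2d$. For (iii), apply it to $1/2$-nets of the unit balls of the subspaces. ∎

### Producing a negative spike

Let $\Gamma_a$ denote a gamma variable of shape $a$ and scale one. Suppose that $Y\in\mathbb C^{K\times J}$, with $J<K$, has independent standard Gaussian components orthogonal to a unit vector $\psi$. Suppose they are also independent of $x=Y^\dagger\psi$. Then the projector $P$ onto the column space of $Y$ satisfies
$$\psi^\dagger P\psi=\frac{\|x\|^2}{\|x\|^2+\Gamma_{K-J}},\qquad\Gamma_{K-J}\text{ independent of }x.\tag{4}$$

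Indeed, write $Y^\dagger Y=xx^\dagger+W$. The Sherman–Morrison formula gives Eq. (4) with $\|x\|^2/(x^\dagger W^{-1}x)$ in place of $\Gamma_{K-J}$. By rotation invariance, this ratio is distributed as the squared distance from a standard Gaussian vector in $\mathbb C^{K-1}$ to the span of $J-1$ others.

The case $\beta=0$ of the next lemma is a weak form of the Diaconis–Freedman estimate [19].

**Lemma 3.** *Let $M\le K/10$ and $0\le\beta\le1/2$. Let $X\in\mathbb C^{K\times M}$ have independent $\mathcal{CN}(0,I-\beta\psi\psi^\dagger)$ columns. Put*
$$S=X^\dagger X,\qquad y=S^{-1/2}X^\dagger\psi,\qquad\gamma=\frac\beta{1-\beta},\qquad h=K-\beta M .$$
*Then*
$$\mathbb E_S\,\mathrm{TV}\big(\mathrm{Law}(y\mid S),\ \mathcal{CN}(0,(hI+\gamma S)^{-1})\big)\le C\sqrt{M/K}.$$

*Proof.* For $\beta=0$, the isometry $XS^{-1/2}$ is Haar distributed and independent of $S$. So $y$ has density proportional to $(1-\|y\|^2)^{K-M-1}$ on the unit ball. General $\beta$ multiplies the density of $X$ by a constant times $e^{-\gamma y^\dagger Sy}$.

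Let $f$ be the conditional density of $y$, and let $g$ be the Gaussian density in the statement. On the ball,
$$\log(f/g)=(K-M-1)\log(1-\|y\|^2)+h\|y\|^2+\text{const}.$$
The real covariance of $g$ is at most $I/(2h)$. The Gaussian logarithmic Sobolev inequality [20] therefore gives
$$\mathrm{KL}(f\,\|\,g)\le\frac1{4h}\mathbb E_f\|\nabla\log(f/g)\|^2\le\frac1h\,\mathbb E_f\Big(h-\frac{K-M-1}{1-\|y\|^2}\Big)^2 .$$

Now average over $S$. By Eq. (4), $(1-\|y\|^2)^{-1}$ has the law of $1+(1-\beta)\Gamma_M/\Gamma_{K-M}$, with independent gamma variables. Multiplied by $K-M-1$, it has mean $h-1$ and variance at most $M(K-1)/(K-M-2)\le2M$. The mean divergence is thus at most $(2M+1)/h$. Pinsker's and Jensen's inequalities finish the proof. ∎

**Lemma 4.** *Let $K$ be even, $M\le K/100$, $0<\kappa\le1$, and $\beta=\kappa/10$. Suppose we are given $K/2$ independent vectors $\sqrt\kappa\,z_i\psi+\mathcal{CN}(0,I_K)$, where the unit vector $\psi$ and the phases $z_i$ are unknown. In time $\mathrm{poly}(K)$, we can produce a matrix whose law is within TV distance $C\sqrt{M/K}$ of that of $X$ in Lemma 3.*

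*Proof. Construction.* Let $P$ project onto the span of the given vectors. Independently, sample $S$ from its law in Lemma 3, which does not depend on $\psi$.

A real standard Gaussian $K\times M$ matrix has norm above $\sqrt K+\sqrt M+u$ with probability at most $e^{-u^2/2}$ [21]. Applying this to real and imaginary parts with $u=0.3\sqrt K$ shows that $\|S\|\le4K$, except with probability $2e^{-0.045K}$. On the exceptional event, output anything. Otherwise, set
$$B=\frac K2(hI+\gamma S)^{-1},\qquad p_0=\frac{1+\kappa}{2+\kappa}.$$

Since $\gamma\le\kappa/9$, we have $2h+2\gamma\|S\|\le(2+\kappa)K$, so $B\succeq(1-p_0)I\succeq I/3$. Since $2\beta M/K\le\kappa/(1+\kappa)$, we also have $B\preceq p_0I$. There is therefore a matrix $0\preceq H\preceq I$ with
$$B=p_0H+(1-p_0)(I-H).$$

Draw independent Haar isometries $V_1$ and $V_2$ from $\mathbb C^M$ into the range and the kernel of $P$, respectively. Output
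$$X'=VS^{1/2},\qquad V=V_1H^{1/2}+V_2(I-H)^{1/2}.$$
The matrix $V$ is an isometry, so $X'^\dagger X'=S$.

*Analysis.* The laws of $X$ and $X'$ are invariant under the unitaries that fix $\psi$, apart from the exceptional event. The orbit of a matrix under this group is determined by $(S,y)$. It thus suffices to compare $y'=V^\dagger\psi$ with $y$, given $S$.

Put $p=\psi^\dagger P\psi$, and condition on $P$ and $S$. Then
$$y'=\sqrt p\,H^{1/2}\eta_1+\sqrt{1-p}\,(I-H)^{1/2}\eta_2,$$
where $\eta_1,\eta_2$ are the first $M$ coordinates of independent uniform unit vectors in $\mathbb C^{K/2}$. Apply Lemma 3 with $\beta=0$ in dimension $K/2$. Up to TV error $C\sqrt{M/K}$,
$$y'\sim\mathcal{CN}\Big(0,\ \frac2K\big[B+(p-p_0)(2H-I)\big]\Big).$$

The TV distance between $\mathcal{CN}(0,\Sigma)$ and $\mathcal{CN}(0,\Sigma')$ is at most $2\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F$, by the formula for their divergence and Pinsker's inequality. So the displayed law is within $6\sqrt M\,|p-p_0|$ of $\mathcal{CN}(0,2B/K)$. This is the Gaussian that approximates $y$ in Lemma 3.

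Finally, Eq. (4) gives
$$p-p_0=\frac{(1-p_0)\|x\|^2-p_0\Gamma_{K/2}}{\|x\|^2+\Gamma_{K/2}},$$
where $\|x\|^2$ has mean $(1+\kappa)K/2$ and variance $(1+2\kappa)K/2$. The numerator has mean zero and variance at most $2K$, and $\mathbb E\,\Gamma_{K/2}^{-2}=O(K^{-2})$. Cauchy–Schwarz yields $\mathbb E|p-p_0|=O(K^{-1/2})$. The total error is $O(\sqrt{M/K})$. ∎
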